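# Sharp Uniform Convergence Rates for the Uniformly Rotated Mondrian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniformly rotated Mondrian kernel approximates an isotropic kernel by averaging over $M$ random partitions of $\mathbb R^d$. Osborne and O'Reilly (2025) bound the probability that its uniform error on a bounded set exceeds $\delta$ by $O(M^{d+d/(2d+1)}e^{-M\delta^2/(4d+2)})$. We determine this probability up to constant factors, for every bounded Borel set and all $M^{-1/2}\le\delta\le1/4$. On a connected open set at least one bandwidth across, its order is $(M\delta^2)^{2d-1}e^{-MI(\delta)}$, where $I(\delta)>2\delta^2$ is explicit and independent of the dimension. We also find the number of partitions needed for a given uniform accuracy on a ball whose radius is at least one bandwidth, up to universal constants. The proofs rest on a lower bound for the probability that a partition treats two pairs of points differently, and on a count of the cells in a superposition of rotated Mondrian tessellations.

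## 1 INTRODUCTION

The random features of Rahimi and Recht (2007) replace a kernel by an average of $M$ simple random kernels. The cost of the method grows with $M$, so one wants to know how large $M$ must be for the average to be accurate at all pairs of inputs at once.

Balog et al. (2016) built such features from the Mondrian process of Roy and Teh (2009). They showed that a uniform error larger than $\delta$ has probability at most $e^{-M\delta^2/(12d+2)}$, up to a polynomial factor. O'Reilly and Tran (2022) treated the larger class of stable under iteration (STIT) tessellations. Osborne and O'Reilly (2025) then obtained an isotropic limit at low cost by rotating the input at random before each Mondrian process is run. Their Theorem 2 states that, for a bounded set $\mathcal X\subset\mathbb R^d$ and small $\delta$, the resulting kernel $k_M$ and its limit $k_\infty$ satisfy

$$
\mathbb P\Big[\sup_{x,y\in\mathcal X}|k_M(x,y)-k_\infty(x,y)|>\delta\Big]=O\big(M^{d+d/(2d+1)}e^{-M\delta^2/(4d+2)}\big). \tag{1}
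$$

This is also the rate that O'Reilly and Tran obtained for STIT kernels, and we know of no later improvement for these kernels.

The argument behind (1) places a grid point in every cell of the superposition of the $M$ partitions. The grid must then be exponentially fine in $M$, and the union bound over it costs a factor of order $d$ in the exponent. As a result, the expression in (1) is small only when $M\delta^2$ exceeds a multiple of $d^2\log M$.

We replace (1) by matching upper and lower bounds.

- Theorem 1 identifies both the exponent and the polynomial factor. The exponent is more than $8d+4$ times the one in (1).
- Theorem 2 gives the order of the tail on an arbitrary bounded Borel set.
- Theorem 3 and Corollary 1 have universal constants. They show that the required number of features grows like $d/\delta^2$ times the logarithm of the radius, measured in bandwidths.

### 1.1 Related Work

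For Fourier features, Sriperumbudur and Szabó (2015) proved an upper bound of the same shape as Theorem 3. It requires a spectral measure with a finite second moment, which $k_\infty$ does not have. Plan and Vershynin (2014) and Dirksen et al. (2022) study uniform approximation when each feature is a single hyperplane. Recent work on random partition kernels treats regression under covariate shift (Clemens-Sewall and O'Reilly, 2026) and efficient hashing (Gorodissky and Wagner, 2026).

Our probabilistic methods have classical sources. Talagrand (1994) bounded the tails of empirical processes over classes of polynomial entropy by a power of $M\delta^2$ times $e^{-2M\delta^2}$. Upper bounds of that form are therefore to be expected here once suitable brackets are available, and we borrow his strategy of splitting the class into pieces that each behave like one variable. The exponent $I(\delta)$ is the large deviation rate of the Kolmogorov–Smirnov statistic (see Sethuraman, 1964). Our lower bound is a version of the double sum method of Pickands (1969).

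Adler and Brown (1986) gave two-sided bounds for the Gaussian limit of multivariate empirical distribution functions, and Chan and Lai (2006) treated moderate deviations of asymptotically Gaussian fields. The estimates below are two-sided at finite $M$ and hold uniformly from the Gaussian range to the large deviation range.

## 2 BACKGROUND

We write $B(x,r)$ for an open Euclidean ball, $B_r=B(0,r)$, and $\kappa_j$ for the volume of the unit ball of $\mathbb R^j$.

In the *Mondrian process*, each current box is split, independently of the others, by axis-parallel hyperplanes that arrive at rate one per unit length in each coordinate. The partition at time $\lambda$ is the *Mondrian tessellation of lifetime* $\lambda$. It is consistent under restriction to smaller boxes and extends to a stationary tessellation of $\mathbb R^d$ (Nagel and Weiss, 2005; Roy and Teh, 2009). Boundary points may be assigned to an adjacent cell by any measurable rule. By Mourtada et al. (2020, Proposition 1), the cell containing a fixed point $x$ has the law of

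$$
\prod_{i=1}^d\,[x_i-E_i/\lambda,\;x_i+E_i'/\lambda],\qquad E_i,E_i'\ \text{independent }\mathrm{Exp}(1). \tag{2}
$$

We use five standard inequalities, in which $c,C>0$ are universal. Let $X_1,\dots,X_M$ be i.i.d., let $\mathcal F$ be a countable class of uniformly bounded measurable functions, and put $S=\sup_{\phi\in\mathcal F}|\sum_m(\phi(X_m)-\mathbb E\phi)|$. Let $\tau$ be an independent vector of $M$ uniform random signs.

**(T1) Bracketing** (van der Vaart and Wellner, 1996, Theorem 2.14.2). Suppose $\mathcal F$ has an envelope of $L^2$ norm at most $\sigma$ and is covered by $N_{[\,]}(s)$ brackets of $L^2$ width $s$. Then
$$\mathbb ES\le C\sqrt M\int_0^\sigma\sqrt{1+\log N_{[\,]}(s)}\,ds .$$

**(T2) Concentration** (Bousquet, 2002). If $|\phi-\mathbb E\phi|\le1$ and $\operatorname{Var}\phi\le\sigma^2$ on $\mathcal F$, then for $t\ge0$,
$$\log\mathbb Ee^{tS}\le t\,\mathbb ES+(M\sigma^2+2\mathbb ES)(e^t-1-t).$$

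**(T3) Symmetrization and chaining** (van der Vaart and Wellner, 1996, Sections 2.2 and 2.3). We have
$$\tfrac12\mathbb E\sup_\phi\Big|\sum_m\tau_m(\phi(X_m)-\mathbb E\phi)\Big|\le\mathbb ES\le2\,\mathbb E\sup_\phi\Big|\sum_m\tau_m\phi(X_m)\Big|.$$
If $\mathcal V\subset\{0,1\}^M$ is covered by $N(s)$ Euclidean balls of radius $s$, then $\mathbb E\max_{v\in\mathcal V}|\langle\tau,v\rangle|\le C\int_0^{\sqrt M}\sqrt{1+\log N(s)}\,ds$.

**(T4) Minoration** (Talagrand, 2014, Section 5.3). If $v_1,\dots,v_N\in[-1,1]^M$ are at Euclidean distance at least $a$ from each other, then $\mathbb E\max_i\langle\tau,v_i\rangle\ge c\min\{a\sqrt{\log N},a^2\}$.

**(T5) Bounded differences** (McDiarmid, 1989). Suppose that changing one $X_m$ changes a function $\Delta$ of $X_1,\dots,X_M$ by at most $1/M$. Then each of the events $\pm(\Delta-\mathbb E\Delta)\ge t$ has probability at most $e^{-2Mt^2}$, for $t\ge 0$.

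## 3 THE KERNEL AND ITS UNIFORM ERROR

Let $R$ be uniform on $SO_d$ and let $Y$ be an independent Mondrian tessellation of lifetime $\lambda$. We call $X=R^{-1}Y$ a *uniformly rotated Mondrian tessellation*, and we let $k(x,y)$ be the indicator that $x$ and $y$ share a cell of $X$. Independent copies $X^{(1)},\dots,X^{(M)}$ give

$$
k_M=\frac1M\sum_{m=1}^Mk^{(m)},\qquad k_\infty=\mathbb Ek,\qquad\Delta_M(\mathcal X)=\sup_{x,y\in\mathcal X}|k_M(x,y)-k_\infty(x,y)|.
$$

We take $\mathcal X$ Borel and the probability space complete, so that $\Delta_M(\mathcal X)$ is measurable.

By Osborne and O'Reilly (2025, Theorem 1), $k_\infty(x,y)=g(\|x-y\|_2)$, where $g(t)=\mathbb Ee^{-\lambda t\|\omega\|_1}$ and $\omega$ is uniform on $S^{d-1}$. Put
$$\ell=\lambda\sqrt d.$$
We call $1/\ell$ the *bandwidth*. The profile $g$ satisfies

$$
g(0)=1,\qquad\lambda e^{-\ell t}\le-g'(t)\le\ell,\qquad g(1/\ell)<\tfrac12. \tag{3}
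$$

The bounds on $g'$ follow from $1\le\|\omega\|_1\le\sqrt d$. Writing a Gaussian vector in polar form gives $\mathbb E\|\omega\|_1\ge\sqrt{2d/\pi}$. Convexity of $e^{-z}$ on $[0,1]$ then gives $g(1/\ell)\le1-(1-e^{-1})\sqrt{2/\pi}<1/2$.

## 4 MAIN RESULTS

Let $\mathrm{kl}(a,q)=a\log\frac aq+(1-a)\log\frac{1-a}{1-q}$. For $0<\delta\le1/4$ and $0<q\le1/2$, define

$$
f_\delta(q)=\mathrm{kl}(q+\delta,q),\qquad I(\delta)=\min_{0<q\le1/2}f_\delta(q).
$$

Formula (7) below shows that $2\delta^2<I(\delta)=2\delta^2+O(\delta^4)$.

### 4.1 Exact Rate of Uniform Convergence

**Theorem 1.** *Let $\mathcal X\subset\mathbb R^d$ have diameter $D\in(0,\infty)$. There is a constant $C$, depending only on $d$ and $\lambda D$, such that whenever $M^{-1/2}\le\delta\le1/4$,*

$$
\mathbb P[\Delta_M(\mathcal X)>\delta]\le C\,(M\delta^2)^{2d-1}e^{-MI(\delta)}.
$$

*Suppose also that $\mathcal X$ contains a connected open set of diameter at least $1/\ell$. Then there is $c>0$, depending only on $d$, $\lambda$ and $\mathcal X$, such that in the same range*

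$$
\mathbb P[\Delta_M(\mathcal X)>\delta]\ge c\,(M\delta^2)^{2d-1}e^{-MI(\delta)}.
$$

For fixed $\delta$, the upper bound is exponentially smaller than (1) in every dimension. The lower bound shows that neither its exponent nor its polynomial factor can be improved.

### 4.2 Tail of the Error on an Arbitrary Set

On small, finite or lower-dimensional sets the tail can be lighter. The next result covers all of these cases and implies Theorem 1. Put $q(x,y)=\min\{k_\infty(x,y),1-k_\infty(x,y)\}$.

**Theorem 2.** *Let $\mathcal X\subset\mathbb R^d$ have diameter $D\in(0,\infty)$, and let $M^{-1/2}\le\delta\le1/4$. Let $\mathcal U$ be a maximal subset of $\mathcal X$ whose points are at least $D/(4M\delta^2)$ apart, and set*

$$
\Sigma=\frac1{\delta\sqrt M}\sum_{u,v\in\mathcal U,\ u\ne v}e^{-Mf_\delta(q(u,v))}.
$$

*Then $c\,\Sigma\le\mathbb P[\Delta_M(\mathcal X)>\delta]\le C\,\Sigma$, where $c,C>0$ depend only on $d$ and $\lambda D$.*

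In other words, the union bound over a net of spacing about $1/(M\delta^2)$ gives the right answer up to a constant.

### 4.3 Optimal Number of Features

The constants above depend on the dimension. Those in the next two results do not.

**Theorem 3.** *Let $H=d\log(2+\ell r)$. There are universal constants $c,C>0$ such that for all $d,M\ge1$ and $\lambda,r,t>0$,*

$$
\mathbb E\Delta_M(B_r)\le C\min\{1,\sqrt{H/M}\},\qquad\mathbb P\big[\Delta_M(B_r)>C\sqrt{H/M}+t\big]\le e^{-2Mt^2}.
$$

*If $\ell r\ge1$, then also $\mathbb E\Delta_M(B_r)\ge c\min\{1,\sqrt{H/M}\}$. The upper bounds remain true if the supremum is also taken over all lifetimes in $[0,\lambda]$ of the same $M$ processes.*

The last assertion allows the lifetime to be chosen after the partitions have been sampled, as in the bandwidth selection procedure of Balog et al. (2016).

**Corollary 1.** *There are universal constants $c_0,c,C>0$ with the following property. Let $\ell r\ge1$ and $\delta,\alpha\in(0,c_0]$, and put*

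$$
M_*=\frac{d\log(2+\ell r)+\log(1/\alpha)}{\delta^2}.
$$

*Then $\mathbb P[\Delta_M(B_r)>\delta]\le\alpha$ holds for all $M\ge CM_*$ and fails for all $M<cM_*$.*

## 5 CUTS AND CELLS OF ROTATED MONDRIAN TESSELLATIONS

The geometry we need is collected in one lemma. A set is *cut* by a tessellation if it does not lie in a single cell. The cells of a *superposition* of tessellations are the nonempty intersections of one cell from each.

**Lemma 1.** *Let $X$ be a uniformly rotated Mondrian tessellation of lifetime $\lambda$.*

*(a) For all $x$ and $t>0$,*
$$\mathbb P[X\text{ cuts }B(x,t)]\le2\lambda dt. \tag{4}$$

*(b) If $x$ is at distance at least $s$ from each of $y,x',y'$, then*
$$\mathbb P[k(x,y)\ne k(x',y')]\ge\frac{\ell s}{12}\,e^{-\ell(\|x-y\|_2+\|x'-y'\|_2)}. \tag{5}$$

*(c) Consider the superposition of $n$ independent copies of $X$. Almost surely, each of its cells lies in the closure of its interior. The number $N_n$ of its cells that meet $B_r$ satisfies*
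$$\mathbb EN_n\le e^{5d}(1+n\ell r/d)^d. \tag{6}$$

Part (a) is immediate from (2), since the ball is uncut with probability $e^{-2\lambda dt}$. The other parts are proved in the Appendix. Inequality (5) comes from following two segments through the splitting process, and it drives our lower bounds.

For (6) we compare the superposition with a Poisson hyperplane tessellation, as Osborne and O'Reilly (2025) do for the typical cell. Expected cell counts for a single tessellation appear in Mourtada et al. (2020) and O'Reilly and Tran (2024). The point of (6) is that it involves $\lambda\sqrt d$, whereas (4) involves $\lambda d$. Using (4) alone would put an extra factor $\sqrt d$ inside the logarithm in Theorem 3.

By the first assertion of (c) and the continuity of $k_\infty$, suprema over open balls may almost surely be restricted to rational points. We do so when applying (T1)–(T3).

## 6 PROOFS OF MAIN RESULTS

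Write $f=f_\delta$ and $\psi(z)=1/(z(1-z))$, and let $\theta(q)$ be the optimal Chernoff parameter. Taylor's formula and direct calculation give

$$
f(q)=\delta^2\int_0^1(1-s)\psi(q+s\delta)\,ds,\qquad\theta(q)=\int_q^{q+\delta}\psi(z)\,dz. \tag{7}
$$

For a Bernoulli variable $\xi$ of mean $q$, the supremum in $f(q)=\sup_t\{t\delta-\log\mathbb Ee^{t(\xi-q)}\}$ is attained at $\theta(q)$, and

$$
\mathbb Ee^{\theta(q)\xi}=e^{\theta(q)(q+\delta)-f(q)}=\frac{1-q}{1-q-\delta}\le2. \tag{8}
$$

Since $\psi\ge4$ and $\psi''\ge32$, we have for each $\eta>0$

$$
\theta\ge4\delta,\quad f''\ge16\delta^2\quad\text{on }(0,\tfrac12];\qquad\theta\le C_\eta\delta,\quad f,f''\le C_\eta\delta^2\quad\text{on }[\eta,\tfrac12]. \tag{9}
$$

For Theorems 1 and 2 we rescale so that $D=1$, which replaces $\lambda$ by $\lambda D$. We assume $M^{-1/2}\le\delta\le1/4$ and set

$$
T=M\delta^2\ge1,\qquad\varepsilon=\frac1{4T},\qquad w(q)=T^{-1/2}e^{-Mf(q)},\qquad w(0)=0.
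$$

Thus $\Sigma=\sum_{u,v\in\mathcal U}w(q(u,v))$. We need two further lemmas, also proved in the Appendix.

**Lemma 2.** *For each $\eta\in(0,1/2]$ there are $c,C,\gamma>0$, depending only on $\eta$, with the following property. Let $(\xi_m,\xi_m')_{m\le M}$ be i.i.d. pairs of Bernoulli variables with means $q,q'\in[\eta,1/2]$, and let $\rho=\mathbb P[\xi_1\ne\xi_1']$. Put $A=\{\sum_m\xi_m>M(q+\delta)\}$ and $A'=\{\sum_m\xi_m'>M(q'+\delta)\}$. Then:*

*(a) $\mathbb P[A]\ge c\,w(q)$.*

*(b) If $|q-q'|\le\gamma$, then $\mathbb P[A\cap A']\le C\sqrt{w(q)w(q')}\,e^{-T\rho/2}$.*

**Lemma 3.** *Let $E_{uv}$ be the event that $|k_M-k_\infty|>\delta$ somewhere on $B(u,\varepsilon)\times B(v,\varepsilon)$, and let $q=q(u,v)$. The constants below depend only on $d$, $\lambda$ and their subscript.*

*(a) If $q\ge\eta>0$, then $\mathbb P[E_{uv}]\le C_\eta w(q)$.*

*(b) For each $K\ge1$ there is $\eta_K\in(0,1/2]$ such that $q<\eta_K$ implies $\mathbb P[E_{uv}]+w(q)\le C_Ke^{-KT}$.*

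*Proof of Theorem 2.* Constants depend only on $d$ and $\lambda$. The balls $B(u,\varepsilon)$, $u\in\mathcal U$, cover $\mathcal X$, and comparing volumes gives $\#\mathcal U\le(9T)^d$. Some two points of $\mathcal U$ are at a distance in $[1/2,1]$, and for them $q\ge\min\{g(1),1-g(1/2)\}$. By (9) and Lemma 2(a), there is $K_0>0$ such that

$$
\Sigma\ge T^{-1/2}e^{-K_0T},\qquad\mathbb P[\Delta_M(\mathcal X)>\delta]\ge cT^{-1/2}e^{-K_0T}. \tag{10}
$$

For bounded $T$, both quantities therefore lie between positive constants. We may thus assume that $T$ is large.

Take $K=K_0+1$ and $\eta=\eta_K$. Call $(u,v)\in\mathcal U^2$ *regular* if $q(u,v)\ge\eta$. By Lemma 3(b) and (10),

$$
\sum_{(u,v)\text{ not regular}}\big(\mathbb P[E_{uv}]+w(q(u,v))\big)\le C(9T)^{2d}e^{-KT}\le\Sigma/2. \tag{11}
$$

The upper bound follows from (11), Lemma 3(a) and a union bound.

For the lower bound, (11) shows that the regular pairs carry at least half of $\Sigma$. Divide $[\eta,1/2]$ into a bounded number of intervals of length at most $\gamma$. Sort the regular pairs by the interval containing $q(u,v)$ and by whether $k_\infty(u,v)\le1/2$. Some class $\mathcal P$ has total weight
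$$\Sigma'=\sum_{a\in\mathcal P}w(q(a))\ge c\,\Sigma.$$
For $a\in\mathcal P$, set $\xi_a=k(a)$ if $k_\infty\le1/2$ on $\mathcal P$, and $\xi_a=1-k(a)$ otherwise. Then $\xi_a$ has mean $q(a)$, and the corresponding event $A_a$ of Lemma 2 implies $\Delta_M(\mathcal X)>\delta$.

For $a,b\in\mathcal P$, let $h(a,b)\le1$ be the Hausdorff distance between the two pairs, viewed as sets. One of the four points is at distance at least $h(a,b)$ from both points of the other pair. By (3) and regularity, it is at distance at least $\eta/\ell$ from its own partner. Hence (5) gives
$$\rho_{ab}:=\mathbb P[\xi_a\ne\xi_b]\ge c\,h(a,b).$$
For fixed $a$ and $n\ge1$, at most $4(9n)^{2d}$ pairs $b$ have $h(a,b)<n/T$. Therefore

$$
\sum_{b\in\mathcal P}e^{-T\rho_{ab}/2}\le\sum_{n\ge1}4(9n)^{2d}e^{-c(n-1)/2}\le C.
$$

Lemma 2(b) and $2\sqrt{ww'}\le w+w'$ now give $\sum_{a,b}\mathbb P[A_a\cap A_b]\le C\Sigma'$. By the Cauchy–Schwarz inequality and Lemma 2(a),

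$$
\mathbb P\Big[\bigcup_{a\in\mathcal P}A_a\Big]\ge\frac{\big(\sum_a\mathbb P[A_a]\big)^2}{\sum_{a,b}\mathbb P[A_a\cap A_b]}\ge c\,\Sigma'.\qquad\square
$$

*Proof of Theorem 1.* We estimate $\Sigma$. By (7), $f'<0$ on $(0,\frac12-\delta]$ and $f'(\frac12)>0$. So the minimizer $q_*$ of $f$ lies in $(\frac14,\frac12)$, and $f'(q_*)=0$. By (9),

$$
8T(q-q_*)^2\le Mf(q)-MI(\delta)\le CT(q-q_*)^2, \tag{12}
$$

where the first inequality holds on $(0,\frac12]$ and the second on $[\frac18,\frac12]$.

Let $n\ge1$. By (3), the condition $|q(u,v)-q_*|<nT^{-1/2}$ confines $\|u-v\|_2$ to two subintervals of $[0,1]$ of length at most $CnT^{-1/2}$. For fixed $u$, the disjoint balls $B(v,\varepsilon/2)$ then lie in two shells of volume at most $CnT^{-1/2}$. So at most $CnT^{2d-1/2}$ pairs satisfy the condition, and

$$
\Sigma\le T^{-1/2}e^{-MI(\delta)}\sum_{n\ge1}CnT^{2d-1/2}e^{-8(n-1)^2}\le CT^{2d-1}e^{-MI(\delta)}.
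$$

For the lower bound, constants may depend on $\mathcal X$, and by (10) we may assume that $T$ is large. Let $t_1=g^{-1}(3/4)$, $t_2=g^{-1}(1/2)$ and $t_*=g^{-1}(1-q_*)\in[t_1,t_2]$. By (3), $t_2<1/\ell$. The given open set therefore contains a path from a point $x_0$ to a point at distance more than $t_2$ from $x_0$. Fix $b\in(0,t_1)$ such that the $b$-neighborhood of this path lies in $\mathcal X$.

Choose $y_0$ on the path with $\|x_0-y_0\|_2=t_*$, and consider the pairs $(x,y)$ with

$$
x\in B(x_0,b/2),\qquad y\in B(y_0+x-x_0,b/2),\qquad\big|\|x-y\|_2-t_*\big|\le T^{-1/2}.
$$

They lie in $\mathcal X^2$, and polar coordinates about $x$ show that they have volume at least $cT^{-1/2}$, uniformly in $t_*\in[t_1,t_2]$. They are covered by the sets $B(u,\varepsilon)\times B(v,\varepsilon)$, each of volume at most $CT^{-2d}$. Hence at least $cT^{2d-1/2}$ pairs in $\mathcal U^2$ satisfy $|\|u-v\|_2-t_*|\le2T^{-1/2}$. These pairs have $|q(u,v)-q_*|\le2\ell T^{-1/2}$ by (3). By (12), each contributes at least $cT^{-1/2}e^{-MI(\delta)}$ to $\Sigma$. $\square$

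**Remark.** The upper bounds in Theorems 1 and 2 use only three properties of the tessellation:

- a ball of radius $t$ is cut with probability $O(t)$;
- the first assertion of Lemma 1(c), which needs only stationarity and convex cells;
- $k_\infty$ is a positive, decreasing function of some norm of $x-y$, with derivative bounded away from zero on bounded intervals.

The Mondrian kernel and all STIT kernels have these properties (O'Reilly and Tran, 2022, Sections 2 and 4). Both upper bounds therefore hold for them too, with constants that also depend on the directional distribution.

*Proof of Theorem 3.* Constants are now universal. Put $L=\ell r$.

*Upper bound.* The function $1-k_M$ is a pseudometric, since it is the fraction of the tessellations that separate two points. For $t\in(0,1]$, let $\mathcal N_t$ be a largest subset of $B_r$ whose points are more than $t$ apart in this pseudometric, and let $p_t=\#\mathcal N_t$. We bound $p_t$ by the subsampling argument of Dudley (1978), with (6) in place of a Vapnik–Chervonenkis bound.

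Fix the tessellations and draw $n$ indices from $\{1,\dots,M\}$ uniformly with replacement. Write $\mathbb E'$ for the expectation over this draw. Let $N$ count the cells of the superposition of the drawn tessellations that meet $B_r$. By the Cauchy–Schwarz inequality, at least $p_t^2/N$ ordered pairs from $\mathcal N_t$ share a cell. The expected number of such pairs is at most $p_t+p_t^2e^{-nt}$. Hence $\mathbb E'[1/N]\le1/p_t+e^{-nt}$, and Jensen's inequality gives
$$\min\{p_t,e^{nt}\}\le2\,\mathbb E'N.$$

Given the indices, at most $n$ independent tessellations are involved, so (6) bounds $\mathbb E\mathbb E'N$. For $z\ge1$ take $n=\lceil z/t\rceil\le2z/t$. Markov's inequality and $(1+z/(2d))^d\le e^{z/2}$ give

$$
\mathbb P[p_t\ge e^z]\le2e^{5d-z}\Big(1+\frac{2zL}{td}\Big)^d\le2e^{5d}\Big(1+\frac{4L}t\Big)^de^{-z/2}.
$$

Integrating in $z$, we obtain

$$
\mathbb E\log p_t\le CH+2d\log(1/t). \tag{13}
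$$

Let $\mathcal V\subset\{0,1\}^M$ consist of the vectors $(k^{(m)}(x,y))_{m\le M}$, for all $x,y\in B_r$ and all lifetimes in $[0,\lambda]$. Points that share a cell at time $\lambda$ share one at all earlier times. So replacing $x$ and $y$ by nearest points of $\mathcal N_t$ changes at most $2tM$ coordinates, at any lifetime. For a fixed pair, the vectors decrease coordinatewise with the lifetime, so at most $1+1/t$ of them approximate all the others to within $tM$ coordinates. Thus $\mathcal V$ is covered by $(1+1/t)p_t^2$ closed balls of radius $\sqrt{3tM}$.

By right continuity, the lifetimes may be restricted to a countable set. Now (T3), Jensen's inequality and (13) bound the expected supremum of the error by

$$
\frac C{\sqrt M}\int_0^1\sqrt{H+d\log(1/s)}\,ds\le C\sqrt{H/M}.
$$

The error is also at most one. The tail bound follows from (T5).

*Lower bound.* Let $L\ge1$ and $a=1/(8\ell)$. Take a maximal $2a$-separated set $x_1,\dots,x_N$ in $B_{r/2}$. Comparing volumes gives $N\ge(2L)^d$, so $N\ge2$ and $\log N\ge H/2$. Put $y_i=x_i+ae_1\in B_r$. For $i\ne j$, inequality (5) with $s=a$ gives

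$$
\mathbb P[k(x_i,y_i)\ne k(x_j,y_j)]\ge e^{-1/4}/96\ge\rho_0:=1/128.
$$

Let $v_i=(k^{(m)}(x_i,y_i))_{m\le M}$. All these coordinates have the same mean $g(a)$, so (T3) gives

$$
2M\,\mathbb E\Delta_M(B_r)\ge\mathbb E\max_i\langle\tau,v_i\rangle. \tag{14}
$$

Let $N'=\min\{N,\lfloor e^{\rho_0M/16}\rfloor\}$, and suppose first that $N'\ge2$. Chernoff's bound gives $\mathbb P[\|v_i-v_j\|_2^2<\rho_0M/2]\le e^{-\rho_0M/8}$ for $i\neq j$. So with probability at least $1/2$, the vectors $v_1,\dots,v_{N'}$ are $\sqrt{\rho_0M/2}$-separated. Since $\log N'\ge c\min\{H,M\}$, (T4) bounds the right side of (14) from below by $c\min\{\sqrt{MH},M\}$.

If $N'=1$, then $M$ is bounded by a universal constant. The right side of (14) is then at least $\frac12\mathbb E|\langle\tau,v_1-v_2\rangle|\ge\rho_0/2$, which suffices. $\square$

*Proof of Corollary 1.* Sufficiency follows from the tail bound in Theorem 3.

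Conversely, suppose that $\mathbb P[\Delta_M(B_r)>\delta]\le\alpha\le1/2$. The lower tail in (T5) gives $\mathbb E\Delta_M(B_r)\le\delta+\sqrt{\alpha/M}$. Theorem 3 then yields
$$c\min\{1,\sqrt{H/M}\}\le\delta+\sqrt{\alpha/M}.$$
Since $H>1$, for small enough $c_0$ this forces $M\delta^2\ge c^2H/4$, and hence $M\ge16$.

By (3), some pair in $B_r$ has $k_\infty=1/2$. Apply Lemma 2(a) to this pair, with $\max\{\delta,M^{-1/2}\}$ in place of $\delta$. With (9), this gives $\log(1/\alpha)\le C(1+M\delta^2)\le C'M\delta^2$. Adding the two bounds on $M\delta^2$ completes the proof. $\square$

## 7 CONCLUSION

We have determined the tail of the uniform error of the uniformly rotated Mondrian kernel up to constant factors. On domains at least one bandwidth across, the exponent is that of the worst single pair of points, and the dimension enters only through the prefactor. On a ball whose radius is a fixed number of bandwidths, at least one, order $d/\delta^2$ partitions are necessary and sufficient for accuracy $\delta$ at a fixed high confidence level.

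We have not identified the leading constant in Theorem 1. We have also not determined the sharp dependence on $d$ for balls much smaller than the bandwidth.

## A APPENDIX

### A.1 Proof of Lemma 1(b)

Condition on $R$, with rows $\omega_1,\dots,\omega_d$. Let $\Lambda$ be the measure on hyperplanes that gives Lebesgue measure to the offsets in each direction $\omega_i$. Let $\mathcal S$ and $\mathcal S'$ be the sets of hyperplanes that meet the segments $[x,y]$ and $[x',y']$, respectively. Put

$$
\mu=\Lambda(\mathcal S\triangle\mathcal S'),\qquad\beta=\Lambda(\mathcal S)+\Lambda(\mathcal S')\le\sqrt d\,(\|x-y\|_2+\|x'-y'\|_2).
$$

Run the process in a box containing both segments. While both are uncut, splits that cut at least one of them occur at rate at most $\beta$. Splits that cut exactly one occur at rate $\mu$ if the segments share a cell, and at rate $\beta\ge\mu$ if they do not. After such a split, the other segment is cut at rate at most $\beta$. Cells are convex, so $k(x,y)=1$ exactly when $[x,y]$ is uncut. Therefore

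$$
\mathbb P[k(x,y)\ne k(x',y')\mid R]\ge\int_0^\lambda e^{-\beta t}\mu\,e^{-\beta(\lambda-t)}\,dt=\lambda\mu e^{-\lambda\beta}.
$$

It remains to show that $\mathbb E\mu\ge s\sqrt d/12$. We have $\mu=\sum_i|J_i\triangle J_i'|$, where $J_i$ and $J_i'$ are the projections of the segments on $\omega_i$. Let
$$m_i=\min_{z\in\{y,x',y'\}}|\langle x-z,\omega_i\rangle|,$$
and consider the two open intervals of length $m_i$ on either side of $\langle x,\omega_i\rangle$. The interval $J_i$ contains one and misses the other, while $J_i'$ contains both or misses both. Hence $|J_i\triangle J_i'|\ge m_i$.

For a unit vector $e$ and $0<t<1$, we have $\mathbb P[|\langle e,\omega_i\rangle|\le t/\sqrt d]\le t$. Indeed, this probability is $0$ for $d=1$ and $\frac2\pi\arcsin(t/\sqrt2)$ for $d=2$, and for $d\ge3$ the density of $\langle e,\omega_i\rangle$ is at most $\sqrt{d/(2\pi)}$. Taking $t=1/6$ and a union bound over the three choices of $z$, we get $m_i\ge s/(6\sqrt d)$ with probability at least $1/2$. Summing over $i$ gives the claim. $\square$

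### A.2 Proof of Lemma 1(c)

Condition on the $n$ rotations. The tessellations are then independent and stationary, so their joint law is unchanged if we shift them by independent Gaussian vectors $t_1,\dots,t_n$.

Fix closed cells $K_1,\dots,K_n$ of the unshifted tessellations. The interiors of the sets $K_m+t_m$ have a common point exactly when $(t_1,\dots,t_n)$ lies in the open convex set

$$
\{(z-z_1,\dots,z-z_n):z\in\mathbb R^d,\ z_m\in\operatorname{int}K_m\}.
$$

If the closed sets have a common point, then $(t_1,\dots,t_n)$ lies in the closure of this set. The boundary of a convex set is Lebesgue null, and there are countably many choices of cells. So almost surely every nonempty intersection of closed cells is convex with nonempty interior. This proves the first assertion.

Let $Z_x$ be the cell of the superposition containing $x$. Every cell that meets $B_r$ does so in positive volume, so

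$$
N_n=\int_{B_r}\frac{dx}{\operatorname{vol}(Z_x\cap B_r)}.
$$

For each of the $nd$ rows of the rotations, take hyperplanes normal to that row whose offsets form an independent Poisson process of rate $\lambda$. By (2), the cell of this arrangement containing $x$ has the same law as $Z_x$. The same integral counts the regions of the arrangement in $B_r$. By Fubini's theorem, their expected number equals $\mathbb EN_n$.

A finite arrangement divides an open convex set $B$ into at most as many regions as there are sets of its hyperplanes that have linearly independent normals and whose intersection meets $B$. Here the empty set is included. This standard fact follows by induction on the number of hyperplanes, in all dimensions at once. A new hyperplane $\Pi$ adds as many regions as the old hyperplanes form in $\Pi\cap B$. Each set counted for that induced arrangement yields, together with $\Pi$, a distinct new set counted for the full one.

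Fix $j$ linearly independent rows. The offsets for which the $j$ hyperplanes meet inside $B_r$ form the image of $B_r$ under the matrix with these rows. By Hadamard's inequality, this image has volume at most $\kappa_jr^j$. Moreover,
$$\kappa_jd^{j/2}e^{-\pi d}\le\int_{\mathbb R^j}e^{-\pi\|z\|_2^2}\,dz=1.$$
Consequently,

$$
\mathbb EN_n\le\sum_{j=0}^d\binom{nd}j\kappa_j(\lambda r)^j\le e^{\pi d}\sum_{j=0}^d\frac{(n\ell r)^j}{j!}\le e^{\pi d}\Big(1+\frac{n\ell r}d\Big)^d\sum_{j=0}^d\frac{d^j}{j!}.
$$

The last sum is at most $e^d$. This gives (6) for every choice of the rotations. $\square$

### A.3 Proof of Lemma 2

Constants depend only on $\eta$. Here and in Section A.4 we use a consequence of the Berry–Esseen theorem. If $S_n$ is a sum of $n$ i.i.d. variables in $[0,1]$ with variance at least $v>0$, then

$$
\sup_z\mathbb P[S_n=z]\le C_v/\sqrt{n+1}. \tag{15}
$$

*(a)* There are at least $1/(4\delta)$ integers $j$ with $0<j-M(q+\delta)\le1/(2\delta)$. Since $T\ge1$, they satisfy $j/M\le q+3\delta/2\le7/8$. For $q\le a\le q+3\delta/2$ we have $\partial_a\mathrm{kl}(a,q)=\int_q^a\psi\le C\delta$. Hence $M\,\mathrm{kl}(j/M,q)\le Mf(q)+C$. By Stirling's formula,

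$$
\mathbb P\Big[\sum_m\xi_m=j\Big]\ge cM^{-1/2}e^{-M\,\mathrm{kl}(j/M,q)}\ge c'M^{-1/2}e^{-Mf(q)}.
$$

Summing over $j$ proves (a).

*(b)* Put $\bar q=(q+q')/2$, $\theta=\theta(\bar q)$, $\zeta_m=(\xi_m+\xi_m')/2$ and $W=\sum_m\zeta_m-M(\bar q+\delta)$. Then $A\cap A'\subset\{W>0\}$. Let $b=1-\bar q+\bar qe^\theta$, which is at most $2$ by (8). Since $\theta\ge4\delta$,

$$
\mathbb Ee^{\theta\zeta_1}=b-\frac\rho2(e^{\theta/2}-1)^2\le b-2\rho\delta^2\le be^{-\rho\delta^2}.
$$

Let $\mathbb Q$ be the law under which the pairs are i.i.d. with density proportional to $e^{\theta\zeta_m}$. By (8),

$$
\mathbb P[W>0]\le e^{-Mf(\bar q)-T\rho}\,\mathbb E_{\mathbb Q}[e^{-\theta W};W>0]. \tag{16}
$$

We claim that the last expectation is at most $CT^{-1/2}e^{T\rho/4}$. If $\rho\ge\eta$, this holds because the expectation is at most one. If $\rho<\eta$, then $\zeta_1$ takes each of the values $0$ and $1$ with $\mathbb P$-probability at least $\eta/2$. As $\theta\le C$, its variance under $\mathbb Q$ is bounded below. The variable $W$ lies in a translate of $\frac12\mathbb Z$, so (15) bounds the expectation by $CM^{-1/2}/(1-e^{-\theta/2})\le CT^{-1/2}$. This proves the claim.

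Finally, $|q-q'|\le\min\{\gamma,\rho\}$, so (9) gives

$$
Mf(\bar q)\ge\tfrac M2\big(f(q)+f(q')\big)-C\gamma T\rho.
$$

Choose $\gamma$ with $C\gamma\le1/4$ and substitute both estimates in (16). $\square$

### A.4 Proof of Lemma 3

For $x\in B(u,\varepsilon)$ and $y\in B(v,\varepsilon)$, regard $\phi_{xy}=k(x,y)-k(u,v)$ as a function of the tessellation. Let $G$ be the event that one of the two balls is cut. Then $|\phi_{xy}|\le\mathbf 1_G$, and $\mathbb P[G]\le4\lambda d\varepsilon$ by (4). Define the local oscillation

$$
\Omega=\sup_{x,y}\Big|\sum_{m=1}^M\big(\phi_{xy}(X^{(m)})-\mathbb E\phi_{xy}\big)\Big|.
$$

The centering in $\Omega$ always refers to the original law $\mathbb P$.

*Step 1: the oscillation has size $1/\delta$.* Let $a\ge1$. Suppose that under $\mathbb Q$ the tessellations are i.i.d., each with a density relative to $\mathbb P$ that differs from $1$ by at most $a\delta$. We show that

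$$
\mathbb E_{\mathbb Q}e^{a\delta\Omega}\le C_a. \tag{17}
$$

Let $\Omega'$ be the same supremum, over rational points, centered under $\mathbb Q$. Since $M\varepsilon=1/(4\delta^2)$, almost surely
$$\Omega\le\Omega'+Ma\delta\,\mathbb P[G]\le\Omega'+C_a/\delta.$$

Put $\sigma^2=16(1+a)\lambda d\varepsilon$, so that $\mathbb Q[G]\le\sigma^2$. For $0<t\le\varepsilon$, cover each of the two balls by at most $(3\varepsilon/t)^d$ balls of radius $t$ with centers in it. On a product $B(x_0,t)\times B(y_0,t)$ of such balls, $|\phi_{xy}-\phi_{x_0y_0}|$ is at most the indicator that one of the two small balls is cut. By (4), this defines a bracket of $L^2(\mathbb Q)$ width at most $\sigma\sqrt{t/\varepsilon}$. Hence $N_{[\,]}(s)\le(3\sigma^2/s^2)^{2d}$ for $s\le\sigma$, and (T1) gives
$$\mathbb E_{\mathbb Q}\Omega'\le C\sigma\sqrt M\le C_a/\delta.$$

Apply (T2) to the functions $\phi_{xy}/2$ with $t=2a\delta$. This gives

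$$
\log\mathbb E_{\mathbb Q}e^{a\delta\Omega'}\le a\delta\,\mathbb E_{\mathbb Q}\Omega'+C_a\delta^2\big(M\sigma^2+\mathbb E_{\mathbb Q}\Omega'\big)\le C_a,
$$

and (17) follows.

*Step 2: reduction to one pair.* Fix a sign, and put

$$
\zeta_m=\pm\big(k^{(m)}(u,v)-k_\infty(u,v)\big),\qquad W=\sum_m\zeta_m-M\delta.
$$

On $E_{uv}$ we have $W>-\Omega$ for one of the two signs, so it suffices to bound $\mathbb P[W>-\Omega]$.

Let $\xi$ be Bernoulli with mean $q$. Then $\zeta_1$ has the law of $\xi-q$ or of $q-\xi$. Since $q\le1/2$, all moments of $\xi-q$ are nonnegative. Expanding the exponential therefore gives, for $t\ge0$,

$$
\mathbb Ee^{t\zeta_1}\le\mathbb Ee^{t(\xi-q)}\le\exp(qt^2e^t). \tag{18}
$$

*Step 3: proof of (a).* For bounded $T$, the weight $w(q)$ is bounded below by (9). We may thus assume that $T$ is large in terms of $\eta$, $d$ and $\lambda$.

Let $\theta=\theta(q)\in[4\delta,C_\eta\delta]$, and let $\mathbb Q$ give each tessellation the density $e^{\theta\zeta_m}/\mathbb Ee^{\theta\zeta_m}\in[e^{-\theta},e^\theta]$. By (8) and (18),

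$$
\mathbb P[W>-\Omega]\le e^{-Mf(q)}\,\mathbb E_{\mathbb Q}[e^{-\theta W};W>-\Omega]. \tag{19}
$$

Under $\mathbb Q$, condition on the set of indices $m$ for which $G$ occurs and on the tessellations with those indices. This determines $\Omega$, because every $\phi_{xy}$ vanishes off $G$. The remaining $n$ tessellations are i.i.d. with law $\mathbb Q[\,\cdot\mid G^c]$. Under this law, $k(u,v)$ takes each of its two values with probability at least $e^{-\theta}(\eta-\mathbb P[G])\ge c_\eta$.

By (15), the conditional law of $W$ is supported on a translate of $\mathbb Z$ and has atoms of size at most $C_\eta/\sqrt{n+1}$. Summing a geometric series and then applying the Cauchy–Schwarz inequality, we get

$$
\mathbb E_{\mathbb Q}[e^{-\theta W};W>-\Omega]\le\frac{C_\eta}{1-e^{-\theta}}\,\mathbb E_{\mathbb Q}\frac{e^{\theta\Omega}}{\sqrt{n+1}}\le\frac{C_\eta}\delta\big(\mathbb E_{\mathbb Q}e^{2\theta\Omega}\big)^{1/2}\Big(\mathbb E_{\mathbb Q}\frac1{n+1}\Big)^{1/2}.
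$$

The first expectation on the right is at most $C_\eta$ by (17). The variable $n$ is binomial with $M$ trials and success probability $\mathbb Q[G^c]\ge1/2$, so the second is at most $2/M$. With (19), this gives $\mathbb P[W>-\Omega]\le C_\eta w(q)$.

*Step 4: proof of (b).* Take $t=(K+1)\delta$. By (18), we can choose $\eta_K$ so small that for all $q<\eta_K$ and $\delta\le1/4$,
$$\mathbb Ee^{2t\zeta_1}\le e^{2\delta^2}\qquad\text{and}\qquad\mathbb Ee^{t(\xi-q)}\le e^{\delta^2}.$$
Markov's inequality, the Cauchy–Schwarz inequality and (17) with $\mathbb Q=\mathbb P$ give

$$
\mathbb P[W>-\Omega]\le e^{-(K+1)T}\big(\mathbb Ee^{2t\zeta_1}\big)^{M/2}\big(\mathbb Ee^{2t\Omega}\big)^{1/2}\le C_Ke^{-KT}.
$$

For $0<q<\eta_K$ we also have $f(q)\ge t\delta-\log\mathbb Ee^{t(\xi-q)}\ge K\delta^2$, so $w(q)\le e^{-KT}$. Since $w(0)=0$, the proof is complete. $\square$
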